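# Uniform error bounds of Bézout order for polynomial maps with finite fibers, with applications to TCP and VTCP

Claude

*Autonomous unpublished manuscript*

**Abstract:** An error bound of Mathias–Pang type has one constant for all right-hand sides. We determine the worst-case Hölder exponent of such bounds for real polynomial maps with finite fibers, up to a factor depending only on the dimension. Let $f$ have degree at most $d$ in $n$ variables, and suppose that its fibers are finite on a set defined by nonstrict polynomial inequalities of degree at most $d$. We prove that, in any compact part of this set, a connected set on which $f$ varies by at most $\varepsilon$ has diameter at most $C\varepsilon^{1/L}$. Here $L=\kappa_nd^n$, $\kappa_n=2^{n+2}n^{3n(n+1)/2}$, and $C$ does not depend on the value of $f$. No assumption is made on the complex fibers. It follows that the inverse of an injective polynomial self-map of $\mathbb R^n$ is locally Hölder with exponent $1/(\kappa_nd^n)$. For $n\ge2$, we show that a vertical tensor complementarity problem of maximal order $m$ has a global error bound, uniform in the constant terms, exactly when its natural residual maps are open. The exponent $1/(\kappa_n(m-1)^{n-1})$ then always suffices. For odd $d$ and even orders, these exponents are optimal up to the factor $\kappa_n$.

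**Keywords:** global error bound; tensor complementarity problem; vertical tensor complementarity problem; Łojasiewicz inequality; Hölder continuity

**Mathematics Subject Classification:** 90C33, 90C31, 14P10

## 1. Introduction

Given a tensor $\mathcal H\in\mathbb R^{[m,n]}$ and a vector $b\in\mathbb R^n$, the tensor complementarity problem (TCP) of Song and Qi [1] asks for $u\in\mathbb R^n$ with

$$u\wedge(\mathcal Hu^{m-1}+b)=0, \tag{1}$$

where $\wedge$ is the componentwise minimum. The vertical tensor complementarity problem (VTCP) [2] has data $\overline{\mathcal H}=\{\mathcal H_1,\mathcal H_2\}$ and $\overline b=(b_1,b_2)$, and asks for $u$ with

$$(\mathcal H_1u^{m_1-1}+b_1)\wedge(\mathcal H_2u^{m_2-1}+b_2)=0. \tag{2}$$

Bai, Huang and Wang [3] proved that (1) has a unique solution for every $b$ when $\mathcal H$ is a strong P-tensor.

In the linear case, unique solvability comes with a strong error bound. For a P-matrix, the error of a trial vector is at most a constant times its residual, and the constant depends only on the matrix. This is due to Mathias and Pang [4]; see [5] for sharper constants and [6] for the vertical problem. Error bounds for TCP and VTCP were given in [7, 8]. Shen, He and Liu [9] observed that those bounds involve the unknown solution, and they sought bounds whose constants depend only on the tensors. Their upper estimates for strong P-tensors and strong VP-tensors are of Lipschitz type. These do not hold in general, as Example 4.1 and Remark 5.1 show. Their question remains: which problems have an error bound with a constant independent of the solution and of the constant terms, and with what exponent?

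For fixed data, explicit exponents follow from effective Łojasiewicz inequalities [10–12]. In particular, Kollár [13] proved that near an isolated real zero of a system of degree $d$ in $n$ variables, the exponent $1/L$ is valid with $L\le(2d)^n$. Thus $L$ has the order of the Bézout number $d^n$. However, the constant and the neighborhood depend on the right-hand side.

Less is known about uniform bounds. Lee and Pham [14] related openness of semialgebraic maps to Hölder metric regularity. For an injective map $f$, an explicit uniform exponent is obtained by applying a Łojasiewicz inequality to $f(x)-f(x')$. This doubles the number of variables, and the theorem of Kurdyka and Spodzieja [15] gives $L=d(6d-3)^{2n-1}$. We know of no published bound of smaller order in $d$ that covers all injective polynomial self-maps. If the complex fibers are also finite, classical local elimination gives $L=d^n$. This assumption already fails for $(x_1^2+x_2^2)(x_1,x_2)$.

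We show that uniformity does not increase the order of $L$ in $d$. Throughout,

$$\kappa_n=2^{n+2}n^{3n(n+1)/2}.$$

1. For a polynomial map of degree at most $d$ with finite real fibers on a basic closed set of degree at most $d$, we prove a uniform estimate on compact sets with $L=\kappa_nd^n$ (Theorem 3.1). It suffices that the quantity being estimated takes finitely many values on each fiber, and this condition is also necessary.
2. For $n\ge2$, a VTCP has a global error bound uniform in $\overline b$ if and only if its natural residual maps are open. Then $L=\kappa_n(m-1)^{n-1}$ suffices, where $m=\max\{m_1,m_2\}$ (Theorem 4.1). This covers every VTCP that is uniquely solvable for all $\overline b$.
3. If a polynomial complementarity problem of degree at most $d$ has exactly one solution in a compact box for each $b$ in another compact box, then this solution is Hölder in $b$ with $L=\kappa_nd^n$ (Theorem 5.1).

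For odd degrees, each value of $L$ is optimal up to $\kappa_n$. The gain is in the dependence on the degree. Since $\kappa_n$ is large, our bound improves on the doubling argument only when $d$ is large compared with $n$.

The proof adapts the elimination method of Nesterenko and Philippon [16]. It alternates Jacobian determinants with passage to reduced varieties, as Kohn's algorithm [17] does. Degrees are controlled by a comparison of Hilbert functions in the manner of Chardin and Philippon [18, 19]. The additional step is a real alternative, Lemma 3.2, which deals with complex fibers of positive dimension.

Section 2 contains definitions and algebraic tools. Section 3 proves the general estimate. Sections 4 and 5 apply it to VTCP and TCP, and Section 6 concludes.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$. All vector norms are maximum norms, $\mathbf e_i$ is the $i$-th unit vector, and $\operatorname{meas}$ is Lebesgue measure on $\mathbb R$. A form is a homogeneous polynomial. We use the basic theory of semialgebraic sets, including the Tarski–Seidenberg transfer principle, as in [20].

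### 2.1. Definitions for TCP and VTCP

Let $\mathbb R^{[m,n]}$ be the space of real tensors of order $m\ge2$ and dimension $n$. We put

$$(\mathcal Hu^{m-1})_i=\sum_{i_2,\dots,i_m=1}^nh_{ii_2\dots i_m}u_{i_2}\cdots u_{i_m},\qquad u^{[d]}=(u_1^d,\dots,u_n^d).$$

The identity tensor $\mathcal I$ satisfies $\mathcal Iu^{m-1}=u^{[m-1]}$. The $d$-fold outer power of $u$ is denoted by $u^{\otimes d}$.

**Definition 2.1.** [3, 9] *Let $G(u)=\mathcal H_1u^{m_1-1}$ and $F(u)=\mathcal H_2u^{m_2-1}$. The pair $\overline{\mathcal H}$ is a strong VP-tensor if*

$$\max_{i\in[n]}\,(G_i(u)-G_i(w))(F_i(u)-F_i(w))>0\quad\text{for all }u\ne w\text{ in }\mathbb R^n.$$

*If this holds with $G(u)=u$, then $\mathcal H_2$ is a strong P-tensor.*

### 2.2. Auxiliary results for polynomial ideals

Let $\mathfrak p$ be a prime ideal of $\mathbb R[x]=\mathbb R[x_1,\dots,x_n]$ of height $c$. Its zero set $V(\mathfrak p)\subset\mathbb C^n$ is irreducible or has two conjugate components. It has pure dimension $k=n-c$, which we call the dimension of $\mathfrak p$. Its degree is denoted by $\deg\mathfrak p$.

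Real linear forms $\ell_1,\dots,\ell_k$ are *adapted* to $\mathfrak p$ if they have no common zero on the part at infinity of the projective closure of $V(\mathfrak p)$. Generic forms are adapted. For adapted forms, $\mathbb R[x]/\mathfrak p$ is a finite extension of the polynomial ring $\mathbb R[\ell_1,\dots,\ell_k]$, of rank $\deg\mathfrak p$.

**Lemma 2.1.** [18] *If $\mathfrak p$ has dimension $k$ and $B\geq1$, then the polynomials of degree at most $B$ span a subspace of $\mathbb R[x]/\mathfrak p$ of dimension at most $\deg\mathfrak p\cdot\binom{B+k}{k}$.*

**Lemma 2.2.** *Let $\mathbb F$ be a field of characteristic zero, and let $Q_1,\dots,Q_c\in\mathbb F[z_1,\dots,z_c]$ have degree at most $A$. Let $\mathfrak n$ be a maximal ideal that is a minimal prime of $(Q_1,\dots,Q_c)$. Then $\Lambda=\mathbb F[z]_{\mathfrak n}/(Q_1,\dots,Q_c)$ is spanned over $\mathbb F$ by the monomials of degree at most $c(A-1)$.*

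*Proof.* Write $Q_i(z)-Q_i(w)=\sum_jB_{ij}(z,w)(z_j-w_j)$, where the $B_{ij}$ are the divided differences. By the theorem of Scheja and Storch [21] (see [22, Theorem 1.2] for the local form), the class of the Bézoutian $\det(B_{ij})$ in $\Lambda\otimes_{\mathbb F}\Lambda$ has a nonsingular coefficient matrix in any basis of $\Lambda$. Hence the monomials in $z$ that occur in it span $\Lambda$. They have degree at most $c(A-1)$. ∎

The next lemma removes multiplicities at a cost that depends only on $n$.

**Lemma 2.3.** *Let $Q_1,\dots,Q_c\in\mathbb R[x]$ have degree at most $A$, and let $\mathfrak q$ be a minimal prime of $(Q_1,\dots,Q_c)$ of height $c$. Then there are $E_1,\dots,E_c\in\mathfrak q$ of degree at most $n^2A$ whose Jacobian matrix has a $c\times c$ minor $\Delta\notin\mathfrak q$. If the $Q_i$ are forms, the $E_i$ can be taken to be forms.*

*Proof.* For $c=0$ take $\Delta=1$. Let $c\ge1$, and put $k=n-c$, $e=\deg\mathfrak q$, $B=n^2A$ and $\sigma=c(A-1)$. Let $\mathfrak m$ be the maximal ideal of the regular local ring $\mathcal O=\mathbb R[x]_{\mathfrak q}$. Let $\mathfrak q_B$ be the set of elements of $\mathfrak q$ of degree at most $B$. By the Jacobian criterion, it suffices to show that $\mathfrak q_B$ spans $\mathfrak m/\mathfrak m^2$ over the residue field. If the $Q_i$ are forms, then $\mathfrak q$ is homogeneous, so $\mathfrak q_B$ is spanned by forms.

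Suppose that the image of $\mathfrak q_B$ lies in a hyperplane of $\mathfrak m/\mathfrak m^2$. The preimage $\mathfrak a$ of this hyperplane is an ideal of $\mathcal O$ of colength two. It contains $\mathfrak q_B$, and in particular every $Q_i$.

Choose linear coordinates $x=(t,z)$ with $t=(t_1,\dots,t_k)$ adapted to $\mathfrak q$. Then $\mathcal O/\mathfrak a$ has dimension $2e$ over $\mathbb F=\mathbb R(t)$. By Lemma 2.2, it has a basis of monomials in $z$ of degree at most $\sigma$. Multiply these by all monomials in $t$ of degree at most $B-\sigma$. We obtain $2e\binom{B-\sigma+k}{k}$ polynomials of degree at most $B$ that are linearly independent over $\mathbb R$ modulo $\mathfrak a$. Since $\mathfrak q_B\subset\mathfrak a$, they are also independent modulo $\mathfrak q$. Lemma 2.1 gives

$$2\le\frac{\binom{B+k}{k}}{\binom{B-\sigma+k}{k}}=\prod_{i=1}^k\Big(1+\frac{\sigma}{B-\sigma+i}\Big).$$

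This is false for $k=0$. For $k\ge1$, we have $n^2\ge(2k+1)c$, so $B-\sigma\ge2k\sigma$. The product is then at most $(1+\frac1{2k})^k<2$, again a contradiction. ∎

Let $\mathsf C\supset\mathbb C$ be an algebraically closed field, let $V_{\mathsf C}(\mathfrak p)$ be the zero set of $\mathfrak p$ in $\mathsf C^n$, and fix $\xi\in\mathsf C^n$. Suppose that $\ell_1,\dots,\ell_k$ are adapted to $\mathfrak p$. The generic point of $\mathfrak p$ has $\deg\mathfrak p$ conjugates over $\mathbb R(\ell_1,\dots,\ell_k)$, and their coordinates are integral over $\mathbb R[\ell_1,\dots,\ell_k]$. Extend the specialization $\ell_j\mapsto\ell_j(\xi)$ to these coordinates. The result is a list $\Phi(\mathfrak p)$ of $\deg\mathfrak p$ points of $V_{\mathsf C}(\mathfrak p)$, possibly with repetitions. They satisfy $\ell_j(p)=\ell_j(\xi)$ for $j\le k$, and their coordinates are integral over $\mathbb R[\xi]$.

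**Lemma 2.4.** *Let $\mathfrak p$ have dimension $k\ge1$, and let $P\notin\mathfrak p$. Let $\mathfrak p\cdot P$ be the list of minimal primes of $\mathfrak p+(P)$, each repeated according to its multiplicity in the divisor of $P$. Then*

$$\sum_{\mathfrak r\in\mathfrak p\cdot P}\deg\mathfrak r\le\deg P\cdot\deg\mathfrak p. \tag{3}$$

*If $\ell_1,\dots,\ell_k$ are adapted to $\mathfrak p$, and $\ell_1,\dots,\ell_{k-1}$ are adapted to every $\mathfrak r\in\mathfrak p\cdot P$, then for some real $\gamma\ne0$,*

$$\prod_{p\in\Phi(\mathfrak p)}P(p)=\gamma\prod_{\mathfrak r\in\mathfrak p\cdot P}\ \prod_{q\in\Phi(\mathfrak r)}\ell_k(\xi-q). \tag{4}$$

*Proof.* Inequality (3) is Bézout's inequality. Let $\pi=(\ell_1,\dots,\ell_k)$. The left side of (4) is the value at $\pi(\xi)$ of the norm $\operatorname{Nm}(P)\in\mathbb R[t_1,\dots,t_k]$.

For $\mathfrak r\in\mathfrak p\cdot P$, let $\chi_{\mathfrak r}\in\mathbb R[t_1,\dots,t_{k-1}][t_k]$ be the characteristic polynomial of $\ell_k$ in the function field of $\mathfrak r$ over $\mathbb R(\ell_1,\dots,\ell_{k-1})$. Its value at $\pi(\xi)$ is $\prod_{q\in\Phi(\mathfrak r)}\ell_k(\xi-q)$, and its divisor is the pushforward $\pi_*[\mathfrak r]$. By [23, Proposition 1.4], $\operatorname{div}\operatorname{Nm}(P)=\pi_*\operatorname{div}P$. Thus $\operatorname{Nm}(P)$ and $\prod_{\mathfrak r}\chi_{\mathfrak r}$ have the same divisor, so they differ by a nonzero real factor. ∎

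Finally, we need a quantitative implicit function theorem that produces real points.

**Lemma 2.5.** *Let $\mathfrak q$, $E=(E_1,\dots,E_c)$ and $\Delta$ be as in Lemma 2.3, and let $K\subset\mathbb R^n$ be compact. There is $C_0>0$ with the following property. If $x\in K$, $z\in V(\mathfrak q)$ and $C_0\|z-x\|<\Delta(x)^2$, then some $a\in V(\mathfrak q)\cap\mathbb R^n$ satisfies*

$$\Delta(a)\ne0,\qquad\|a-x\|^2\le\min\{1,\,3\|z-x\|\}.$$

*Proof.* If $c=0$ or $z=x$, take $a=x$. Otherwise write points as $w=(w',w'')$, so that $\Delta=\det J$ with $J=\partial E/\partial w'$. Let $M\ge1$ bound the following quantities for all $x\in K$: the number $|\Delta(x)|$, the norm of the adjugate of $J(x)$, and the Lipschitz constants of $E$ and $J$ on the complex unit ball about $x$. Put

$$C_0=12M^4,\quad r=\|z-x\|,\quad\sigma=|\Delta(x)|,\quad t=6M^2r/\sigma.$$

Then $6r\le t<\sigma/(2M^2)\le1$ and $t^2\le3r$.

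On the polydisc $\|w'-x'\|\le t$, $\|w''-x''\|<2r$, we have

$$\|I-J(x)^{-1}J(w)\|\le M^2t/\sigma\le\tfrac12,\qquad\|J(x)^{-1}E(x',w'')\|\le3M^2r/\sigma=t/2.$$

The second estimate uses $E(z)=0$. Hence $\Delta\ne0$ on the polydisc, and $w'\mapsto w'-J(x)^{-1}E(w',w'')$ is a contraction of the ball $\|w'-x'\|\le t$. Its fixed point $\psi(w'')$ is holomorphic in $w''$ and is real for real $w''$.

The zeros of $E$ in the polydisc therefore form the graph of $\psi$, a connected complex manifold of dimension $n-c$. This graph contains the germ of $V(\mathfrak q)$ at $z$, which has the same dimension. By the identity principle, the whole graph lies in $V(\mathfrak q)$. Take $a=(\psi(x''),x'')$. ∎

## 3. Uniform error bounds for polynomial systems

Let $d\ge1$. Let $f=(f_1,\dots,f_N):\mathbb R^n\to\mathbb R^N$ be a polynomial map, and let

$$S=\{x\in\mathbb R^n: g_j(x)\ge0\text{ for all }j\} \tag{5}$$

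be defined by finitely many polynomials. We assume that all $f_i$ and $g_j$ have degree at most $d$. For a compact set $K\subset\mathbb R^n$, the set of approximate solutions of $f(x)=y$ is

$$X(y,\varepsilon)=\{x\in S\cap K:\|f(x)-y\|\le\varepsilon\}.$$

**Theorem 3.1.** *Let $h$ be a real polynomial, of any degree, that takes finitely many values on $S\cap f^{-1}(y)$ for every $y\in\mathbb R^N$. For every compact $K\subset\mathbb R^n$ there is $C>0$ such that*

$$\operatorname{meas}h\big(X(y,\varepsilon)\big)\le C\varepsilon^{1/L}\qquad\text{for all }y\in\mathbb R^N,\ \varepsilon\ge0, \tag{6}$$

*where*

*(i) $L=\kappa_nd^n$ in general;*

*(ii) $L=\kappa_nd^{n-1}$ if $n\ge2$, all $f_i$ and $g_j$ are forms (possibly of different degrees), and $h$ is a linear form.*

If (6) fails, there is a long curve on which $f$ is almost constant. We encode a generic point of this curve as a single point $\xi$ over a field of Puiseux series. We then show that $\xi$ is close to varieties of smaller and smaller dimension, and finally to a finite set. This contradicts the length of the curve.

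Let $\mathsf R_0$ be the real closure of $\mathbb R(s)$, where $s$ is a positive infinitesimal. Let $\mathsf R$ be the real closed field of Puiseux series in $\tau$ over $\mathsf R_0$, and let $\mathsf C=\mathsf R[\sqrt{-1}]$. Let $\nu$ denote the order in $\tau$, with $\nu(0)=\infty$. For a vector $w$, put $\nu(w)=\min_i\nu(w_i)=\nu(\|w\|)$. If $0\le a\le b$ in $\mathsf R$, then $\nu(a)\ge\nu(b)$. For $Q\in\mathbb R[x]$ and $p,q\in\mathsf C^n$ with $\nu(p),\nu(q)\ge0$,

$$\nu(Q(p))\ge0,\qquad\nu(Q(p)-Q(q))\ge\nu(p-q). \tag{7}$$

The derivation $d/ds$ extends uniquely to $\mathsf R_0[\sqrt{-1}]$. Applying it to coefficients defines a derivation $\delta$ of $\mathsf C$. It vanishes on series with coefficients in $\mathbb C$, and

$$\nu(\delta w)\ge\nu(w)\qquad\text{for all }w\in\mathsf C. \tag{8}$$

**Lemma 3.1.** *Let $K$ be compact and semialgebraic, let $L>0$, and suppose that (6) fails for every $C$. Then there are a rational number $\theta\in(0,1/L)$ and a point $\xi\in\mathsf R^n$, satisfying the conditions that define $S\cap K$, such that*

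$$\nu(\xi)\ge0,\qquad\nu\big(\delta(f_i(\xi))\big)\ge1\ \text{ for all }i,\qquad\delta(h(\xi))=\tau^\theta. \tag{9}$$

*If $0\notin K$, then $\nu(\xi)=0$.*

*Proof.* The sets $h(X(y,\varepsilon))$ form a semialgebraic family, so they have a bounded number of connected components. Let $\omega(\varepsilon)$ be the supremum over $y$ of the lengths of these components. The function $\omega$ is bounded, nondecreasing and semialgebraic. By assumption, $\omega(\varepsilon)/\varepsilon^{1/L}$ is unbounded as $\varepsilon\downarrow0$. The Puiseux expansion of $\omega$ therefore gives a rational $\theta\in(0,1/L)$ and $\varepsilon_0>0$ with $\omega(\varepsilon)>\varepsilon^\theta$ on $(0,\varepsilon_0)$. Thus

$$\forall\varepsilon\in(0,\varepsilon_0)\ \ \exists y,a\ \ \forall t\in[0,1]\ \ \exists x\in X(y,\varepsilon):\quad h(x)=a+t\varepsilon^\theta.$$

Transfer this sentence to the field of Puiseux series in $\tau$ with real coefficients, and take $\varepsilon=\tau$. We obtain $y$ and $a$ in that field, so $\delta y=0$ and $\delta a=0$. Now transfer the inner statement, with these parameters, to $\mathsf R$, and take $t=s$. This gives $\xi$ with

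$$\|f(\xi)-y\|\le\tau,\qquad h(\xi)=a+s\tau^\theta.$$

Applying $\delta$ and using (8) gives the last two relations in (9). Finally, $\|\xi\|$ is bounded above by a real number, and it is bounded below by a positive real number if $0\notin K$. ∎

Fix $\xi$ and $\theta$ as in Lemma 3.1. We call $P\in\mathbb R[x]$ *admissible* for a prime $\mathfrak p$ if $P\notin\mathfrak p$ and

$$\nu(P(\xi))\ge\tfrac12\min\{1,\nu(\xi-p)\}-\theta\qquad\text{for all }p\in V_{\mathsf C}(\mathfrak p). \tag{10}$$

The next lemma is the only place where the hypothesis on $h$ is used.

**Lemma 3.2.** *Let $A\ge d$. Let $\mathfrak q$ be a minimal prime of height $c$ of $(Q_1,\dots,Q_c)$, where $\deg Q_i\le A$. Then $\mathfrak q$ has an admissible polynomial of degree at most $n^3A$. If all $f_i$, $g_j$ and $Q_i$ are forms, it can be taken to be a form.*

*Proof.* Take $E$ and $\Delta$ from Lemma 2.3.

**Case 1: some real point $a\in V(\mathfrak q)$ satisfies $\Delta(a)\ne0$ and $g_j(a)>0$ for all $g_j\notin\mathfrak q$.**

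Near $a$, the set $\{E=0\}$ is a complex manifold of dimension $n-c$, so it coincides with $V(\mathfrak q)$. Its real points near $a$ form a real manifold $U\subset S$ of dimension $n-c$. A real polynomial that vanishes on a nonempty open subset of $U$ vanishes on a component of $V(\mathfrak q)$ and on its conjugate. Hence it belongs to $\mathfrak q$.

Let $r$ be the rank modulo $\mathfrak q$ of the Jacobian matrix $D(E,f)$. Let $P\notin\mathfrak q$ be an $r\times r$ minor of this matrix, with $P=1$ if $r=0$. Then $\deg P\le n^3A$.

The set $U'=U\cap\{P\ne0\}$ is nonempty and open in $U$, and $f|_{U'}$ has constant rank. Its fibers are manifolds with tangent spaces $\ker D(E,f)$. The function $h$ takes finitely many values on each of these fibers, so it is locally constant on them. Thus $\nabla h$ lies in the row space of $D(E,f)$ on $U'$. It follows that every $(r+1)\times(r+1)$ minor of $D(E,f,h)$ belongs to $\mathfrak q$.

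Let $p\in V_{\mathsf C}(\mathfrak q)$ and $\lambda=\nu(\xi-p)$. If $\lambda\le0$, then (10) is trivial. Otherwise (7) gives $\nu(Q(\xi))\ge\lambda$ for every $Q\in\mathfrak q$.

Let $\varphi_1,\dots,\varphi_r$ be the components of $(E,f)$ that give the rows of $P$, and put $\varphi_{r+1}=h$. By (8) and (9),

$$\nu\big(\delta(\varphi_i(\xi))\big)\ge\min\{1,\lambda\}\qquad(1\le i\le r). \tag{11}$$

Number the variables so that $P$ uses the first $r$ columns, and set

$$\Theta=\det\Big(\frac{\partial\varphi_i}{\partial x_1}(\xi),\ \dots,\ \frac{\partial\varphi_i}{\partial x_r}(\xi),\ \delta(\varphi_i(\xi))\Big)_{1\le i\le r+1}.$$

By the chain rule, $\Theta=\sum_{l=1}^nM_l(\xi)\,\delta\xi_l$, where each $M_l$ is zero or, up to sign, an $(r+1)\times(r+1)$ minor of $D(E,f,h)$. Hence $M_l\in\mathfrak q$. Since $\nu(\delta\xi_l)\ge0$, we get $\nu(\Theta)\ge\lambda$.

On the other hand, expand $\Theta$ along its last column. By (9) and (11), it equals $P(\xi)\tau^\theta$ plus terms of order at least $\min\{1,\lambda\}$. Therefore $\nu(P(\xi))\ge\min\{1,\lambda\}-\theta$, which implies (10).

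**Case 2: there is no such point.**

Let $\mathcal P$ consist of $\Delta$ and those $g_j$ that do not belong to $\mathfrak q$. We claim that for some real $C'$,

$$\min_{P\in\mathcal P}P(x)^2\le C'\|z-x\|\qquad\text{for all }x\in S\cap K,\ z\in V(\mathfrak q). \tag{12}$$

This is clear when $\Delta(x)^2\le C_0\|z-x\|$. Otherwise, take the point $a$ given by Lemma 2.5. Some $g_j\in\mathcal P$ satisfies $g_j(a)\le0\le g_j(x)$. Since $g_j$ is Lipschitz on bounded sets, $g_j(x)^2$ is at most a constant times $\|a-x\|^2\le3\|z-x\|$. This proves (12).

By transfer, (12) holds with $x=\xi$ and any $z=p\in V_{\mathsf C}(\mathfrak q)$. Choose $P\in\mathcal P$ with $|P(\xi)|$ smallest. Then $2\nu(P(\xi))\ge\nu(\xi-p)$ for all such $p$, so $P$ is admissible. Again $\deg P\le n^3A$.

In both cases $P$ is a Jacobian minor or one of the $g_j$. This proves the assertion about forms. ∎

We now pass to arbitrary primes. The degree bound below does not depend on $\deg\mathfrak p$, and this is what leads to the order $d^n$.

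**Lemma 3.3.** *Put $A_j=n^{3j}d$. Every prime $\mathfrak p$ of height $c<n$ has an admissible polynomial of degree at most $A_{c+1}$. If $\mathfrak p$ is homogeneous and all $f_i$ and $g_j$ are forms, it can be taken to be a form.*

*Proof.* Suppose that $Q_1,\dots,Q_j\in\mathfrak p$ have degree at most $A_j$, and that all minimal primes of $(Q_1,\dots,Q_j)$ contained in $\mathfrak p$ have height $j$. This holds for $j=0$. Call these primes $\mathfrak q_1,\dots,\mathfrak q_t$. There is at least one, so $j\le c$.

By Lemma 3.2, each $\mathfrak q_i$ has an admissible polynomial $P_i$ of degree at most $A_{j+1}$. If some $P_i\notin\mathfrak p$, then $P_i$ is admissible for $\mathfrak p$, because $V_{\mathsf C}(\mathfrak p)\subset V_{\mathsf C}(\mathfrak q_i)$. In this case we are done.

Otherwise, a generic real linear combination $Q_{j+1}$ of the $P_i$ lies in $\mathfrak p$ and in no $\mathfrak q_i$. In the homogeneous case, we first equalize the degrees of the $P_i$ by multiplying them by powers of a variable not in $\mathfrak p$. A minimal prime of $(Q_1,\dots,Q_{j+1})$ contained in $\mathfrak p$ strictly contains some $\mathfrak q_i$. By Krull's theorem, it has height exactly $j+1$. So the construction continues with $j+1$. Since $j$ cannot exceed $c$, it stops with the required polynomial. ∎

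*Proof of Theorem 3.1.* We first prove (i) when $K$ is a cube, and (ii) when $K$ is a shell $\{R/2\le\|x\|\le R\}$ with $R>0$. Suppose that (6) fails, and take $\xi$ and $\theta<1/L$ from Lemma 3.1.

**Step 1: lists of primes.** Let $Z_0$ consist of the zero ideal. Given a list $Z_c$ of primes of height $c<n$, choose an admissible polynomial $P_{\mathfrak p}$ for each $\mathfrak p\in Z_c$ by Lemma 3.3. Let $Z_{c+1}$ be the concatenation of the lists $\mathfrak p\cdot P_{\mathfrak p}$. Lists may be empty. By (3),

$$\sum_{\mathfrak p\in Z_c}\deg\mathfrak p\le e_c:=A_1\cdots A_c=n^{3c(c+1)/2}d^c. \tag{13}$$

In case (ii) we choose forms, so all these primes are homogeneous.

**Step 2: linear forms.** We choose real linear forms $\ell_1,\dots,\ell_n$ in turn, so that the first $k$ are adapted to every prime in $Z_{n-k}$. Once $\ell_1,\dots,\ell_{k-1}$ are chosen, fix the lists $\Phi(\mathfrak r)$ for the primes $\mathfrak r\in Z_{n-k+1}$, which have dimension $k-1$. We impose two conditions on $\ell_k$.

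First, for each listed prime of dimension at least $k$, the form $\ell_k$ must lower the dimension of the common zero set of $\ell_1,\dots,\ell_{k-1}$ on its part at infinity. Second,

$$\nu(\ell_k(\xi-q))=\nu(\xi-q)\qquad\text{for all }q\in\Phi(\mathfrak r),\ \mathfrak r\in Z_{n-k+1}. \tag{14}$$

For $q\ne\xi$, this says that $\ell_k$ does not vanish on the leading coefficient vector of $\xi-q$. The two conditions exclude finitely many proper linear subspaces of real linear forms, so they can be met.

**Step 3: closeness passes from one list to the next.** Put

$$\mu_c=\sum_{\mathfrak p\in Z_c}\ \sum_{p\in\Phi(\mathfrak p)}\nu(\xi-p).$$

Each $p$ is integral over $\mathbb R[\xi]$, so $\nu(p)\ge0$ and all terms lie in $[0,\infty]$. The list $\Phi$ of the zero ideal consists of $\xi$, so $\mu_0=\infty$. For $c<n$ and $p\in\Phi(\mathfrak p)$, relations (7) and (10) give

$$\nu(P_{\mathfrak p}(p))\ge\min\{\nu(P_{\mathfrak p}(\xi)),\,\nu(\xi-p)\}\ge\tfrac12\min\{1,\nu(\xi-p)\}-\theta.$$

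Take orders in (4) and sum over $\mathfrak p\in Z_c$. Using (13) and (14), we obtain

$$\mu_{c+1}=\sum_{\mathfrak p\in Z_c}\ \sum_{p\in\Phi(\mathfrak p)}\nu(P_{\mathfrak p}(p))\ge\tfrac12\min\{1,\mu_c\}-\theta e_c.$$

The right side is less than one, so $\min\{1,\mu_c\}\le2\min\{1,\mu_{c+1}\}+2\theta e_c$. Iterating from $c=0$ yields

$$1\le2^n\mu_n+2^{n+1}\theta e_{n-1}. \tag{15}$$

**Step 4: the last list.** The points $p$ that occur in $\mu_n$ lie in $\mathbb C^n$, so $\delta p=0$. By (8), the chain rule and (9),

$$\nu(\xi-p)\le\nu(\delta\xi)\le\nu\big(\delta(h(\xi))\big)=\theta.$$

Hence $\mu_n\le\theta e_n$, and (15) gives $1\le2^{n+2}\theta e_n=\theta\kappa_nd^n$. In case (i) this contradicts $\theta<1/L$. Every compact set lies in a cube, so (i) is proved.

In case (ii), the only homogeneous prime of height $n$ is $(x_1,\dots,x_n)$, and $\nu(\xi)=0$. Thus $\mu_n=0$, and (15) gives $1\le2^{n+1}\theta e_{n-1}\le\theta\kappa_nd^{n-1}$. This is again a contradiction, so (ii) holds on the shell $K$.

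**Step 5: from shells to cubes.** The cube $\{\|x\|\le R\}$ is the union of $\{0\}$ and the shells $2^{-j}K$, $j\ge0$. By homogeneity, the shell $2^{-j}K$ contributes at most $2^{-j}C(2^{jd}\varepsilon)^{1/L}$ to the left side of (6). Since $n\ge2$, we have $L>d$, and the sum over $j$ converges. This proves (ii). ∎

**Remark 3.1.** The hypothesis on $h$ is necessary. If $h$ takes infinitely many values on a fiber, then the image of a compact part of that fiber contains an interval, and (6) fails for every exponent.

**Corollary 3.1.**

*(a) Suppose that $f$ has finite fibers on $S$, and let $K$ be compact. There is $C$ such that every connected set $\Gamma\subset S\cap K$ satisfies*

$$\operatorname{diam}\Gamma\le C\,(\operatorname{diam}f(\Gamma))^{1/(\kappa_nd^n)}.$$

*(b) If $f:\mathbb R^n\to\mathbb R^n$ is an injective polynomial map of degree at most $d$, then $f^{-1}$ is Hölder on compact sets with exponent $1/(\kappa_nd^n)$.*

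*(c) Let $Y\subset\mathbb R^k$ be compact and convex, and let $\psi:Y\to\mathbb R^n$ be continuous. If the graph of $\psi$ is a finite union of sets of the form (5) in $\mathbb R^{k+n}$, of degree at most $d$, then $\psi$ is Hölder with exponent $1/(\kappa_{n+k}d^{n+k})$.*

*Proof.* For (a), apply Theorem 3.1 to each coordinate function $h$. The set $h(\Gamma)$ is an interval, so its diameter equals its measure.

In (b), the map $f$ is surjective by [24], and it is a homeomorphism by invariance of domain. Apply (a) to the preimages of line segments in a fixed cube.

For (c), apply Theorem 3.1 to each piece of the graph, with $f$ the projection to $\mathbb R^k$ and $h$ a coordinate of $\mathbb R^n$. The values of $\psi_i$ along a segment $[y,y']$ cover the interval between $\psi_i(y)$ and $\psi_i(y')$. Summing (6) over the pieces, with $\varepsilon=\|y-y'\|$, bounds the length of this interval. ∎

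The first example below shows that the order $d^n$ cannot be lowered. The second shows that for two arbitrary points of an approximate fiber, the order is really about $d^{2n}$. Thus Theorem 3.1 cannot be obtained by improving the two-point Łojasiewicz inequality in general.

**Example 3.1.** For odd $d$, the classical map [13]

$$f(x)=(x_1^d,\ x_2^d-x_1,\ \dots,\ x_n^d-x_{n-1})$$

is a homeomorphism of $\mathbb R^n$. The last coordinate of $f^{-1}(\varepsilon\mathbf e_1)$ is $\varepsilon^{1/d^n}$. So $L\ge d^n$ is necessary in Theorem 3.1(i) and in Corollary 3.1(a) and (b).

**Example 3.2.** Let $d\ge3$ be odd, $n=k+1\ge2$ and $S=\{-1,1\}\times\mathbb R^k$. Put $a(z)=(z_1^d-z_2,\dots,z_{k-1}^d-z_k)$. Let $f$ be affine in its first variable, with values in $\mathbb R^{k-1}\times\mathbb R^{k-1}\times\mathbb R\times\mathbb R$, and with

$$f(1,z)=(a(z),0,0,z_k^d),\qquad f(-1,z)=(0,a(z),z_k^d,z_1).$$

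This map has degree $d+1$. It is injective on each of the two hyperplanes, and $f(1,z)=f(-1,w)$ forces $z=w=0$. So $h=z_1$ is constant on every fiber in $S$.

For $z_j=t^{d^{j-1}}$ and $w_j=t^{d^{k+j-1}}$, we have $\|f(1,z)-f(-1,w)\|=t^{d^{2k}}$, while $z_1-w_1\sim t$ as $t\downarrow0$. Hence an inequality $|h(x)-h(x')|\le C\|f(x)-f(x')\|^{1/L}$ on compact subsets of $S$ requires $L\ge d^{2n-2}$.

## 4. Global error bounds for VTCP

Let $n\ge2$, $d_1=m_1-1$, $d_2=m_2-1$ and $d=\max\{d_1,d_2\}$. The orders need not be equal or even. With $G$ and $F$ as in Definition 2.1, the natural residual map is

$$r_{\overline b}(u)=(G(u)+b_1)\wedge(F(u)+b_2).$$

Its zero set is $\operatorname{SOL}(\overline b)$. For $(u,\overline b)\ne0$, define the scale and the scaled residual by

$$\rho=\max\{\|u\|,\ \|b_1\|^{1/d_1},\ \|b_2\|^{1/d_2}\},\qquad v=\frac{G(u)+b_1}{\rho^{d_1}}\wedge\frac{F(u)+b_2}{\rho^{d_2}}.$$

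Both are computed from the trial vector and the data. The norm $\|v\|$ is bounded by a constant that depends only on $\overline{\mathcal H}$. The distance to the empty set is taken to be infinite.

**Theorem 4.1.** *For $n\ge2$ and any pair $\overline{\mathcal H}$, the following are equivalent.*

*(a) There is a continuous function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$ such that $\operatorname{dist}(u,\operatorname{SOL}(\overline b))\le\rho\,\phi(\|v\|)$ for all $(u,\overline b)\ne0$.*

*(b) The map $r_{\overline b}:\mathbb R^n\to\mathbb R^n$ is open for every $\overline b$.*

*(c) There is a constant $C$, depending only on $\overline{\mathcal H}$, such that for all $(u,\overline b)\ne0$,*

$$C^{-1}\rho\,\|v\|\le\operatorname{dist}(u,\operatorname{SOL}(\overline b))\le C\rho\,\|v\|^{1/L},\qquad L=\kappa_nd^{n-1}. \tag{16}$$

*Proof.* Clearly (c) implies (a).

(a) ⇒ (b). Fix $u$ and $\overline b$, and let $y=r_{\overline b}(u)$. For every $y'$,

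$$r_{\overline b}^{-1}(y')=\operatorname{SOL}(b_1-y',\,b_2-y'). \tag{17}$$

Apply (a) to $u$ and these shifted data, and let $y'\to y$. If $(u,b_1-y,b_2-y)\ne0$, then $\rho$ has a positive limit and $v\to0$. Otherwise $\rho\to0$ and $v$ stays bounded. In both cases $\operatorname{dist}(u,r_{\overline b}^{-1}(y'))\to0$. Thus $r_{\overline b}$ is open.

(b) ⇒ (c). For $I\subset[n]$, let $f^I$ have components $G_i$ for $i\in I$ and $F_i$ for $i\notin I$. Define $b^I$ from $b_1$ and $b_2$ in the same way. Near any given point, $f^I$ equals $r_{\overline b}$ if $b^I=0$ and the other entries of $\overline b$ are large. Hence $f^I$ is open.

Its fibers are therefore finite (see [25]). Indeed, if one fiber had more than $d^n$ points, then by openness so would all nearby fibers. But regular values are dense, and they have at most $d^n$ preimages by Bézout's theorem.

In particular, the cone $(f^I)^{-1}(0)$ equals $\{0\}$. By homogeneity, $\|f^I(x)\|\to\infty$ as $\|x\|\to\infty$.

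Replacing $(u,b_1,b_2)$ by $(u/\rho,\ b_1/\rho^{d_1},\ b_2/\rho^{d_2})$, we may assume that $\rho=1$. Then $v=r_{\overline b}(u)$. Let $T$ be the preimage under $r_{\overline b}$ of the line segment $[0,v]$. For each $x\in T$ there is $I$ with $r_{\overline b}(x)=f^I(x)+b^I$, and so

$$\|f^I(x)+b^I\|\le\|v\|. \tag{18}$$

It follows that $T$ lies in a cube $K$ that depends only on $\overline{\mathcal H}$.

Let $\Gamma$ be the connected component of $T$ that contains $u$. Since $T$ is compact and semialgebraic, $\Gamma$ is compact and equals $T\cap O$ for some open set $O$. Hence $r_{\overline b}(\Gamma)=r_{\overline b}(O)\cap[0,v]$ is nonempty, open and closed in the segment. It is therefore the whole segment, and $\Gamma$ contains a solution $u_*$.

For $h(x)=x_l$, the interval $h(\Gamma)$ contains $u_l$ and $(u_*)_l$. Apply Theorem 3.1(ii) to each $f^I$, with $S=\mathbb R^n$. By (18),

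$$|u_l-(u_*)_l|\le\sum_{I\subset[n]}\operatorname{meas}h\big(\{x\in K:\|f^I(x)+b^I\|\le\|v\|\}\big)\le C\|v\|^{1/L}.$$

This proves the upper bound. For the lower bound, note that $u$ and all solutions lie in $K$, and that $r_{\overline b}$ is Lipschitz on $K$ with a constant independent of $\overline b$. ∎

**Corollary 4.1.** *Let $n\ge2$. If the VTCP has at most one solution for every $\overline b$, then it has exactly one, and (16) holds. This applies to every strong VP-tensor.*

*Proof.* By (17), every $r_{\overline b}$ is injective. It is open by invariance of domain. Theorem 4.1 gives (16), which includes solvability.

For a strong VP-tensor and $u\ne w$, the differences $G_i(u)-G_i(w)$ and $F_i(u)-F_i(w)$ have the same strict sign for some $i$. Then the $i$-th components of $r_{\overline b}(u)$ and $r_{\overline b}(w)$ differ. ∎

**Remark 4.1.** Theorem 4.1 also covers problems with several solutions. For $G(u)=F(u)=(u_1^2-u_2^2,\,2u_1u_2)$, the map $r_{\overline b}=G+b_1\wedge b_2$ is open and generically two-to-one.

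The next example shows that the exponent in (16) has the right order.

**Example 4.1.** Let $m_1\le m_2$ be even, so that $d=d_2$ is odd. Let $G(u)=u^{[d_1]}$ and

$$F_1=u_1^d,\qquad F_i=u_i^d-u_{i-1}u_n^{d-1}\quad(1<i<n),\qquad F_n=u_n^d.$$

Given $u\ne w$, take $i=n$ if $u_n\ne w_n$, and otherwise take the first index at which they differ. Then $F_i(u)-F_i(w)=u_i^d-w_i^d$. Hence $\mathcal H_2$ is a strong P-tensor and $\overline{\mathcal H}$ is a strong VP-tensor.

For $b_1=0$ and $b_2=-\mathbf e_n$, the solution is $u_*=\mathbf e_n$. For $0<t<1$, let $u_n=1$ and $u_i=t^{d^{n-1-i}}$ for $i<n$. Then

$$\rho=1,\qquad v=t^{d^{n-1}}\mathbf e_1,\qquad\|u-u_*\|=t.$$

So (16) cannot hold with $L<d^{n-1}$.

Moreover, $\|u^{\otimes d}-u_*^{\otimes d}\|\ge u_{n-1}u_n^{d-1}=t$. For $m_1=m_2\ge4$, the upper bounds in [9, Theorems 3.1 and 4.7] would bound this quantity by a multiple of $t^{d^{n-1}}$. They therefore do not hold for these tensors with any finite constant.

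## 5. Global error bounds for TCP

For even $m$ and $d=m-1$, the residual used in [9] is $\overline v=u\wedge(\mathcal Hu^{m-1}+b)^{[1/d]}$. In terms of this residual, Theorem 4.1 gives the following bound.

**Corollary 5.1.** *Let $n\ge2$, let $m$ be even, and let $\mathcal H\in\mathbb R^{[m,n]}$ be a strong P-tensor. Put $L=\kappa_nd^{n-1}$. There is $C$, depending only on $\mathcal H$, such that for all $(u,b)\ne0$,*

$$C^{-1}\rho\Big(\frac{\|\overline v\|}{\rho}\Big)^{d}\le\|u-u_*\|\le C\rho\Big(\frac{\|\overline v\|}{\rho}\Big)^{d/L},$$

*where $u_*$ solves (1) and $\rho=\max\{\|u\|,\|b\|^{1/d}\}$. No value $L<d^{n-1}$ is valid for all such tensors.*

*Proof.* The pair $\{\mathcal I,\mathcal H\}$ is a strong VP-tensor. For $\overline b=(0,b)$, its solution is $u_*$, and $\|v\|=(\|\overline v\|/\rho)^d$. Apply Corollary 4.1 and Example 4.1. ∎

**Remark 5.1.** Let $F(u)=\mathcal Hu^{m-1}$. The constant $C_1(\mathcal H)$ in [9] is the infimum over $u\ne w$ of

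$$\frac{\max_i\,(u_i^d-w_i^d)(F_i(u)-F_i(w))}{\|u^{\otimes d}-w^{\otimes d}\|^2}.$$

For $w=\mathbf e_n$ and $u=\mathbf e_n+t\mathbf e_1$, this ratio is $O(t^{d-1})$ as $t\downarrow0$. So $C_1(\mathcal H)=0$ for every strong P-tensor with $m\ge4$ and $n\ge2$.

Theorem 3.1 allows constraints and infinite fibers. It therefore also applies when the data are not homogeneous, when uniqueness is only local, and when only some function of the solution is unique.

**Theorem 5.1.** *Let $F:\mathbb R^n\to\mathbb R^n$ be a polynomial map of degree at most $d$, let $h$ be a polynomial, and let $U,B\subset\mathbb R^n$ be compact boxes. Suppose that for every $b\in B$, the function $h$ takes exactly one value $\eta(b)$ on*

$$\{u\in U:u\wedge(F(u)+b)=0\}.$$

*Then there is $C$ such that*

$$|\eta(b)-\eta(b')|\le C\|b-b'\|^{1/(\kappa_nd^n)}\qquad\text{for all }b,b'\in B.$$

*In particular, if there is exactly one solution in $U$ for every $b\in B$, then it is Hölder in $b$ with this exponent.*

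*Proof.* Write $B=\prod_i[\alpha_i,\beta_i]$. For $I\subset[n]$, let $S_I$ be the set of $u\in U$ with $u\ge0$ and

$$\alpha_i\le-F_i(u)\le\beta_i\quad(i\in I),\qquad u_i=0,\ \ F_i(u)+\beta_i\ge0\quad(i\notin I).$$

This set has the form (5). Put $F_I=(F_i)_{i\in I}$, with $F_\emptyset=0$. All points of a fiber of $F_I$ on $S_I$ solve the problem for the same $b\in B$, namely $b_i=-F_i(u)$ for $i\in I$ and $b_i=\beta_i$ otherwise. So $h$ is constant on this fiber, and Theorem 3.1(i) applies to $F_I$ on $S_I$.

The graph of $\eta$ is compact, so $\eta$ is continuous. Every number between $\eta(b)$ and $\eta(b')$ therefore equals $h(u)$, where $u\in U$ solves the problem for some point of the segment $[b,b']$. With $I=\{i:u_i>0\}$, we have $u\in S_I$ and $\|F_I(u)+b_I\|\le\|b-b'\|$. Summing (6) over $I$ proves the estimate. ∎

For odd $d$, the map of Example 3.1, with $b=-\varepsilon\mathbf e_1$, shows that the order $d^n$ is also necessary here.

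## 6. Conclusions

For real polynomial systems with finite fibers, an error bound can be made uniform in the right-hand side without increasing the order of $L$ in the degree. For VTCP, openness of the natural residual maps is the exact condition for a solution-independent global error bound. Whenever such a bound exists, it holds with the exponent in (16). Table 1 summarizes the values of $L$.

**Table 1.** Values of $L$ in the exponent $1/L$.

| Problem | Assumption | Always sufficient | Necessary for some instance ($d$ odd) |
|---|---|---|---|
| Inverse of a polynomial self-map | injectivity | $\kappa_nd^n$ | $d^n$ |
| Polynomial complementarity problem | unique solution on boxes | $\kappa_nd^n$ | $d^n$ |
| VTCP, $n\ge2$ | open residual maps | $\kappa_nd^{n-1}$ | $d^{n-1}$ |
| TCP, $n\ge2$, $m$ even | strong P-tensor | $\kappa_nd^{n-1}$ | $d^{n-1}$ |

Two limitations remain. First, we do not know whether $\kappa_n$ can be replaced by a factor that is singly exponential in $n$. Second, the proof gives no closed formula for $C$. For tensors with rational entries, (16) is a first-order statement over the reals, so a valid $C$ can be computed once by quantifier elimination and then used for all $u$ and $\overline b$. We make no claim that this computation is efficient.
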